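# Storing Sequences in Deep ReLU Networks: A Sharp Stability Threshold for Gradient Descent with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network trained to map each frame of a cyclic sequence to the next can often replay the sequence from a corrupted frame. Radhakrishnan, Belkin and Uhler observed that this is a much more effective memory than training the same network to map each frame to itself. We ask: *when does one trained network hold many examples stably, and why does chaining them help?* We answer both questions for ReLU networks of any fixed depth and polynomial width, trained on $n\approx d^\alpha$ random unit vectors in $\mathbb R^d$, for every non-integer $\alpha>1$. Stability is decided by the scale $\nu$ of what remains of the random initial function, which weight decay shrinks geometrically. For an explicit constant $\sigma$, sequences are stable when $\sigma\nu<1$ and unstable when $\sigma\nu>1$. For individually stored examples, the threshold is an explicit multiple of $d/n$. Hence one architecture can store all $n$ examples as a sequence while storing none of them individually.

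## 1 Introduction

An associative memory recovers a stored pattern from a corrupted copy. Radhakrishnan, Belkin and Uhler [2] found that ordinary training produces such memories. Iterating an overparameterized autoencoder often returns a training example, and iterating a network trained on next-frame prediction often replays the training sequence. The second mechanism was far more efficient. In one experiment, storing 99 of 100 digits individually took depth 31, while one hidden layer stored all 100 as a sequence. Their proof of attraction covers a single example, and they leave open the case of many examples and random initialization.

We study both mechanisms in one model. Unit vectors $x_1,\dots,x_n\in\mathbb R^d$ are arranged in fixed cycles of a common length $p$, and $i\oplus j$ is the index $j$ steps after $i$ in its cycle. Thus $p=1$ gives an autoencoder and $p=n$ a single sequence. The network has depth $L\ge2$ and hidden width $m$:
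$$h_0=x,\qquad h_\ell=\sqrt{2/m}\,(W_\ell h_{\ell-1})_+\quad(\ell<L),\qquad f_W(x)=d^{-1/2}W_Lh_{L-1}.$$
All layers are trained by gradient descent with step size $\eta$ on
$$\frac d2\sum_{i=1}^n\|f_W(x_i)-x_{i\oplus1}\|^2+\frac\lambda2\sum_{\ell=1}^L\|W_\ell\|_F^2,$$
with the ReLU derivative at zero set to zero. Let $f_t$ be the network after $t$ steps. Retrieval iterates $\mathcal R_t(x)=f_t(x)/\|f_t(x)\|$. By positive homogeneity, these iterates are the directions of the plain iterates of $f_t$.

Our starting point is an idea of Laus, Parkinson, Charisopoulos, Krahmer and Willett [1], developed for linear networks and inverse problems. They compare the weights with a *damped* copy of the initialization. The data are fitted quickly and stay fitted, while the initialization persists away from the data until weight decay removes it. We show that this remnant determines whether a memory is stable. Our contributions are the following.

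1. We find the sharp stability threshold for every cycle length. Below it, all examples have basins of dimension-independent radius. Above it, every example is unstable (Theorem 2.3).
2. We prove that, at a fixed initialization scale, a network can store $d^\alpha$ examples as sequences and none as fixed points (Corollary 3.1(a)).
3. We locate the time at which weight decay makes the memory stable, to within $o(1/(\eta\lambda))$ steps (Corollary 3.1(b)).

### 1.1 Related work

*Memory in trained networks.* The analysis in [2] uses a structured initialization and handles sequences by treating the encoder as a composition of maps. It suggests the neural tangent kernel [8] as a route to many examples, with infinite width as the drawback. The closest subsequent work is by Jiang and Pehlevan [3], who identify the role of the initial Jacobian in infinitely wide sigmoid autoencoders. Their argument for attraction with several examples concerns two layers in the limit of large input norm. Neither work gives a capacity threshold.

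*Designed memories.* Dense associative memories [4], their sequence versions [5] and kernel memory networks [6] reach polynomial or exponential capacity through a chosen interaction function or kernel. Here the memory is produced by gradient descent on a standard architecture.

*Weight decay and kernels.* Lewkowycz and Gur-Ari [7] derived the effect of weight decay on infinitely wide homogeneous networks. Step 1 below combines the damped comparison of [1] with finite-width arguments from [9, 10]. The splitting of a kernel matrix into low-degree harmonics and a self-induced ridge comes from [11, 12]. Those works control the error at a random input. Retrieval visits data-dependent inputs, so we develop bounds that hold uniformly on the sphere. Our threshold resembles the transition to chaos in random networks [13], with an additional nonlinear term.

### 1.2 Notation and basic constructions

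Let $\mathbb S$ be the unit sphere, with uniform probability measure $dy$, and let $\|\cdot\|$ be the Euclidean or operator norm. The matrices $X$ and $X^+$ have rows $x_i$ and $x_{i\oplus1}$. Scalar functions act entrywise on matrices. Limits are as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. Positive constants $c,C$ are independent of $d$ and may change between occurrences. The notation $\tilde O$ hides powers of $\log d$, and $\tau=d^{-1/2}\log d$.

Put $\kappa_0(u)=u$, $\kappa_1(u)=\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)/\pi$ and $\kappa_\ell=\kappa_1\circ\kappa_{\ell-1}$. The covariance kernel and the tangent kernel are
$$\kappa=\kappa_{L-1},\qquad \Theta=\sum_{\ell=0}^{L-1}\kappa_\ell\prod_{j=\ell}^{L-2}\kappa_1'\circ\kappa_j .$$
Their Taylor coefficients are summable and positive, except that those of odd degree at least 3 vanish when $L=2$.

## 2 Main result

**Assumption 2.1 (Data).** The $x_i$ are independent and uniform on $\mathbb S$, and $n=d^{\alpha+o(1)}$ for a fixed non-integer $\alpha>1$. We set $k=\lfloor\alpha\rfloor$.

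**Assumption 2.2 (Initialization).** $W(0)=\nu_0^{1/L}\Omega(0)$, where $0<\nu_0\le1$ and the entries of $\Omega(0)$ are standard Gaussians, independent of each other and of the data.

The value $\nu_0=1$ is the standard norm-preserving scale. Write $g=f_{\Omega(0)}$ and define the *damped scale*
$$\nu_t=\nu_0(1-\eta\lambda)^{Lt}.$$

Let $\kappa_>$ and $\Theta_>$ be the parts of degree greater than $k$ in the two Taylor series. Define
$$a=\sqrt{\kappa_>'(1)},\qquad b=\frac{L(L-1)}{2\pi}\cdot\frac{\sqrt{\kappa_>(1)}}{\Theta_>(1)},\qquad \sigma=\sqrt{a^2+b^2},$$
$$\epsilon=1\quad\text{if }p\ge2,\qquad\qquad \epsilon=\frac{\Theta_>(1)}{\Theta'(0)}\cdot\frac dn\quad\text{if }p=1 .$$

**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.2 hold, and fix $\delta\in(0,1)$ and $D\ge1$. There are $r,c,C>0$ depending only on $(L,\alpha,\delta)$, and $C_0$ depending also on $D$, with the following property. If*
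$$m\ge d^{C_0},\qquad 0<\eta\le\frac1{2Ln},\qquad 0\le\lambda\le d^{-C_0},$$
*then w.h.p. both statements below hold for all $t\ge n^5/\eta$ with $\nu_t\ge n^{-2}$.*

*(a) (Stability.) If $\sigma\nu_t\le(1-\delta)\epsilon$, then for all $i$, all $x\in\mathbb S$ with $\|x-x_i\|\le r$, and all $j\ge0$,*
$$\|\mathcal R_t^j(x)-x_{i\oplus j}\|\le Ce^{-c\epsilon j}\|x-x_i\|+d^{-D}.$$

*(b) (Instability.) If $\sigma\nu_t\ge(1+\delta)\epsilon$, then for every $i$ there are $x\in\mathbb S$ and $j$ with*
$$\|x-x_i\|\le d^{-D}\quad\text{and}\quad\|\mathcal R_t^j(x)-x_{i\oplus j}\|>r .$$

To explain the threshold, we introduce a reference map. Let $K=\Theta(XX^\top)$ and $u(x)=K^{-1}(\Theta(x\cdot x_l))_l$, and let $\mathcal I\phi=\sum_lu_l\,\phi(x_l)$ be the kernel interpolant of a function $\phi$. The analogue of the minimum-norm oracle in [1] is $f_{\rm oracle}=\sum_lu_l\,x_{l\oplus1}$. We will show that
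$$f_t\approx f_{\rm oracle}+\nu_t(g-\mathcal Ig).$$
In each retrieval step, the oracle removes a fraction $\epsilon$ of a small error, and the second term adds an error of typical relative size $\sigma\nu_t$. An autoencoder with $n\gg d$ examples nearly learns the identity, so its $\epsilon$ is tiny. A sequence encoder has no linear rule to learn, and its oracle removes almost the whole error.

*Remark 2.4.* The constant $b$ comes from the cusp of $\Theta$ at each training example. The linear part of the local dynamics alone would suggest the incorrect threshold $a\nu_t=\epsilon$.

*Remark 2.5.* The training error is below $d^{-D}$ on both sides of the threshold (Proposition 4.3). The theorem describes orbits down to the resolution $d^{-D}$, for arbitrary fixed $D$, and makes no claim at finer scales.

## 3 Sequences versus individual examples

**Corollary 3.1.** *In the setting and time range of Theorem 2.3, the following hold w.h.p.*

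*(a) Let $\lambda=0$ and fix $\nu_0$ with $\sigma\nu_0<1$. All examples are stable if $p\ge2$, and all are unstable if $p=1$.*

*(b) Let $\lambda>0$, $\nu_0=1$ and $t_c=\log(\sigma/\epsilon)/(L\eta\lambda)$. For every fixed $\delta'>0$, all examples are unstable when $t\le t_c-\delta'/(\eta\lambda)$ and stable when $t\ge t_c+\delta'/(\eta\lambda)$.*

***Proof.*** In (a), $\nu_t=\nu_0$, while $\epsilon=1$ for $p\ge2$ and $\epsilon\to0$ for $p=1$. In (b), $\log\nu_t=-L\eta\lambda t+O(\lambda\log n)$ throughout the time range. Apply Theorem 2.3. ∎

The threshold time for an autoencoder thus exceeds that for sequences by $(\log(n/d)+O(1))/(L\eta\lambda)$ steps.

For $1<\alpha<2$ and $L=2$, we have $\sigma^2=\frac12+\frac{\pi-2}{2\pi(\pi-1)^2}$, and the autoencoder threshold is $n\approx0.93\,d/\nu_t$. In the same range of $\alpha$, depths $2,3,4,5$ give $\sigma\approx0.73,\ 0.89,\ 0.99,\ 1.05$. At the standard scale, the first three store sequences without weight decay, and depth 5 needs it.

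## 4 Proof of the main result

### 4.1 Preliminary derivations

Let $\psi_j$ list an orthonormal basis of the $N_j\asymp d^j$ spherical harmonics of degree $j$. Then $\psi_j(x)\cdot\psi_j(x')=N_jQ_j(x\cdot x')$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. Its leading coefficient tends to 1, and its coefficient of $u^{j-2i}$ is $O(d^{-i})$. We use Bernstein's inequality in the following form: along a great circle, the $i$th derivative of a degree-$j$ polynomial is at most $j^i$ times its supremum on $\mathbb S$.

Set $k'=12(k+1)$ and write $\Theta=\sum_{j\le k'}\mu_jQ_j+R$, where the $\mu_j$ are the Gegenbauer coefficients. By Cauchy–Schwarz, Taylor terms of degree above $k'$ contribute $O(d^{-(k'+1-j)/2})$ to $\mu_j$. Hence $\mu_j$ converges to the $j$th Taylor coefficient, and
$$|R(u)|\le C(|u|+\tau)^{k'-1},\qquad n\tau^{k'-1}\le n^{-4}.\tag{1}$$
The first bound also holds for $R'$ and $R''$ on $[-\frac12,\frac12]$. The same statements apply to $\kappa$.

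Let $\bar\Theta$ and $\bar\kappa$ be the kernels with their Gegenbauer terms of degree at most $k$ removed. They differ from $\Theta_>$ and $\kappa_>$ by polynomials with coefficients $o(1)$. Put $\bar\mu=\bar\Theta(1)$ and $s=\bar\Theta/\bar\mu$. Then $|s'(u)|\le C(|u|+\tau)^k$ on $[-\frac12,\frac12]$. When $p=1$, we replace $\epsilon$ from now on by $\bar\mu d/(\mu_1n)$. This changes it by a factor $1+o(1)$, which is absorbed by halving $\delta$.

The angles $\gamma_\ell=\arccos\kappa_\ell(\cos\gamma)$ are 1-Lipschitz in $\gamma$, since $\kappa_\ell'(1)=1$ makes the associated feature map 1-Lipschitz. They equal $\gamma+O(\gamma^2)$, and $\kappa_1'(\cos\gamma)=1-\gamma/\pi$. Therefore $s(\cos\gamma)$ and $\kappa'(\cos\gamma)$ are Lipschitz in $\gamma$, and
$$s(\cos\gamma)=1-(\varsigma+o(1))\gamma+O(\gamma^2),\qquad\varsigma=b/\sqrt{\kappa_>(1)}.\tag{2}$$

Stack the $\psi_j$ with $j\le k$ and $\mu_j>0$ into $\psi\in\mathbb R^N$. Let $\Psi$ have rows $\psi(x_l)$, and let $\Lambda$ be diagonal with entries $\mu_j/N_j$. Define
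$$H=s(XX^\top),\qquad M=(\bar\mu\Lambda^{-1}+\Psi^\top H^{-1}\Psi)/n .$$
Since $K=\Psi\Lambda\Psi^\top+\bar\mu H$, the Woodbury identity gives
$$K^{-1}\Psi\Lambda=\tfrac1nH^{-1}\Psi M^{-1},\qquad \bar\mu K^{-1}=H^{-1}-\tfrac1nH^{-1}\Psi M^{-1}\Psi^\top H^{-1}.\tag{3}$$

### 4.2 Properties at initialization

Both lemmas below are proved in Appendix A. Put $\xi_j=\max(1,n/N_j)$ and
$$\chi_i(x)=\sum_{l\ne i:\ |x\cdot x_l|>\tau}(x\cdot x_l)^2 .$$

**Lemma 4.1.** *W.h.p. the following hold.*

1. *$|x_i\cdot x_l|\le\tau/2$ for $i\ne l$, and $\chi_i(x)\le C\|x-x_i\|^2$ for all $i$ and $x\in\mathbb S$.*
2. *$\|\Psi^\top\Psi/n-I\|\le d^{-c}$, and $\|Q_j(XX^\top)\|\le2\xi_j$ for $j\le k'$.*
3. *$\|Q_j(XX^\top)-I\|\le d^{-c}$ for $k<j\le k'$.*
4. *If $p\ge2$, then $\|\Psi^\top X^+\|\le nd^{-1/2-c}$.*

Together with (1), this yields
$$\|H-I\|+\|M-I\|\le d^{-c},\quad K\succeq cI,\quad\|\bar\kappa(XX^\top)\|\le C,\quad\|X\|^2\le2n/d.\tag{4}$$
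In particular, $u$ has supremum and Lipschitz constant at most $C\sqrt n$.

Let $\nabla F_\Omega(x)$ be the Jacobian of $\sqrt d f_\Omega(x)$ in the weights, computed by backpropagation. Let $\mathcal N$ consist of the data and a $1/m$-net of $\mathbb S$ of size at most $(3m)^d$.

**Lemma 4.2.** *W.h.p., $\|\Omega_\ell(0)\|\le3\sqrt m$ and $\|g(x_i)\|\le2$ for all $\ell,i$, and the following hold.*

1. *At $\Omega(0)$, $|h_{L-1}(x)\cdot h_{L-1}(x')-\kappa(x\cdot x')|\le m^{-c}$ for all $x,x'\in\mathbb S$.*
2. *$\|\nabla F_\Omega(x)\nabla F_{\Omega'}(x')^\top-\Theta(x\cdot x')I\|\le m^{-c}$ for all $x,x'\in\mathcal N$ and all $\Omega,\Omega'$ in the Frobenius ball of radius $m^{1/10}$ around $\Omega(0)$.*

### 4.3 Step 1: The fit persists while the initialization decays

**Proposition 4.3.** *W.h.p., for all $t$ in the range of Theorem 2.3,*
$$\sup_{\mathbb S}\|f_t-f_{\rm oracle}-\nu_t(g-\mathcal Ig)\|\le d^{-2D}/n .$$

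***Proof.*** Undo the damping by setting $\Omega(t)=\nu_t^{-1/L}W(t)$, so that $f_t=\nu_tf_{\Omega(t)}$. Let $\Phi_t$ have rows $\Phi_{t,i}=f_t(x_i)-x_{i\oplus1}$, and put $\eta_t=\eta(\nu_t\nu_{t+1})^{1-1/L}$. While $\nu_{t+1}\ge n^{-2}$, we have $\eta n^{-4}\le\eta_t\le\eta$ and $L\eta\lambda t\le2\log n$. By homogeneity,
$$\Omega(t+1)-\Omega(t)=-\frac{\eta_t\sqrt d}{\nu_{t+1}}\sum_i\nabla F_{\Omega(t)}(x_i)^\top\Phi_{t,i}.\tag{5}$$

*One step.* Suppose both $\Omega(t)$ and $\Omega(t+1)$ lie in the ball of Lemma 4.2. On the segment between them the network is piecewise polynomial, and backpropagation gives its derivative at all but finitely many points. Integrating gives, for $x\in\mathcal N$,
$$f_{t+1}(x)=\frac{\nu_{t+1}}{\nu_t}f_t(x)-\eta_t\sum_i\Theta(x\cdot x_i)\Phi_{t,i}+O\big(\eta_tm^{-c}\sqrt n\,\|\Phi_t\|_F\big).\tag{6}$$
Since $cI\preceq K\preceq LnI$, it follows that
$$\|\Phi_{t+1}\|_F\le(1-c\eta_t)\|\Phi_t\|_F+L\eta\lambda\sqrt n.\tag{7}$$

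*Induction.* Suppose $\Omega(0),\dots,\Omega(t)$ lie in the ball. Summing (7) over the earlier steps, with $\|\Phi_0\|_F\le3\sqrt n$, gives $\sum_{t'\le t}\eta_{t'}\|\Phi_{t'}\|_F\le C\sqrt n\log n$. By (5), $\|\Omega(t+1)-\Omega(0)\|_F\le Cn^4\le m^{1/10}$. This closes the induction. For $t\ge n^5/\eta$, (7) now gives $\|\Phi_t\|_F\le3\sqrt ne^{-cn}+C\lambda n^5$.

*Away from the data.* Unrolling (6) shows that, on $\mathcal N$, the function $f_t-\nu_tg$ is within $n^2m^{-c}$ of a combination of the functions $\Theta(x\cdot x_i)$. The operator $\mathrm{Id}-\mathcal I$ annihilates such combinations, and $\mathcal If_t=f_{\rm oracle}+\Phi_t^\top u$. For large $C_0$, this proves the claim on $\mathcal N$ with room to spare. All the functions involved are $C\sqrt m$-Lipschitz, so it extends to $\mathbb S$. ∎

### 4.4 Step 2: The oracle corrects errors

**Proposition 4.4.** *W.h.p., for all $i$ and all $x$ at angle $\gamma\le1/3$ from $x_i$,*
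$$f_{\rm oracle}(x)=(1-\epsilon)x+\epsilon\,s(\cos\gamma)\,x_{i\oplus1}+O\big(\epsilon\gamma(d^{-c}+\gamma)\big).$$

We begin with an exact formula. Define $A_{\rm id}$ by $A_{\rm id}^\top\psi(x)=x$, so that $\|A_{\rm id}\|=d^{-1/2}$. Set
$$A=\begin{cases}M^{-1}\Psi^\top H^{-1}X^+/n,&p\ge2,\\(I-M^{-1})A_{\rm id},&p=1,\end{cases}\qquad Y=H^{-1}(X^+-\Psi A),$$
and let $Y_l$ be the rows of $Y$. By (3),
$$f_{\rm oracle}(x)=(1-\epsilon)x+\epsilon\Big(A^\top\psi(x)+\sum_ls(x\cdot x_l)Y_l\Big).\tag{8}$$
For $p=1$ this uses $X=\Psi A_{\rm id}$ and $\bar\mu\Lambda^{-1}A_{\rm id}/n=\epsilon A_{\rm id}$. Lemma 4.1 and (4) give
$$\|A\|\le d^{-1/2-c},\qquad\|Y-X^+\|\le d^{-c}\sqrt{n/d}.\tag{9}$$
These spectral bounds do not control (8) pointwise. Appendix B strengthens them as follows.

**Lemma 4.5.** *W.h.p., for all $i$, all $x\in\mathbb S$ and all $k<j\le k'$,*
$$\|Y_i-x_{i\oplus1}\|\le d^{-c},\qquad\|A^\top\psi(x)\|\le d^{-c},\qquad\Big\|\sum_{l\ne i}Q_j(x\cdot x_l)Y_l\Big\|\le d^{-c}+C\chi_i(x).$$

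***Proof of Proposition 4.4.*** Let $V(x)=A^\top\psi(x)+\sum_{l\ne i}s(x\cdot x_l)Y_l$. Lemmas 4.1 and 4.5, together with (1), give $\|V(x)\|\le C(d^{-c}+\gamma^2)$.

Along a great circle through $x_i$, we have $\|V''\|\le C$ for $\gamma\le1/3$. Indeed, the polynomial part of $V$ is bounded on all of $\mathbb S$, so Bernstein's inequality applies to it. The part containing $R$ is bounded termwise using (1), since $|x\cdot x_l|\le1/2$ for $l\ne i$.

A difference quotient with step $d^{-c/2}$ now gives $\|V'\|\le Cd^{-c/2}$ at $x_i$. Hence $\|V(x)-V(x_i)\|\le C\gamma(d^{-c/2}+\gamma)$. Interpolation gives $V(x_i)+Y_i=x_{i\oplus1}$, so the bracket in (8) equals
$$x_{i\oplus1}+(s(\cos\gamma)-1)Y_i+V(x)-V(x_i).$$
Replacing $Y_i$ by $x_{i\oplus1}$ costs $O(\gamma d^{-c})$. ∎

### 4.5 Step 3: The initialization creates errors

Let $P_i$ project onto $x_i^\perp$. For $x$ at angle $\gamma$ from $x_i$, we use the coordinate $z=x/\cos\gamma-x_i\in x_i^\perp$.

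**Proposition 4.6.** *There are linear maps $B_i:x_i^\perp\to x_{i\oplus1}^\perp$ and vectors $w_{i,0}\in x_i^\perp$ with the following properties. W.h.p., for all $i$ and $\gamma\le1/4$, we have $\|(g-\mathcal Ig)(x)\|\le C(\gamma+d^{-2D})$ and*
$$P_{i\oplus1}(g-\mathcal Ig)(x)=aB_iz+b\|z\|w_{i\oplus1,0}+O\big((\gamma^{1/4}+o(1))\gamma+d^{-2D}\big).\tag{10}$$
*Define $w_{i\oplus1,q+1}=B_iw_{i,q}$. For each fixed $q_0$, w.h.p., for all $i$ and $q,q'\le q_0$,*
$$\|B_i\|\le3,\qquad\|B_{i\oplus(q-1)}\cdots B_i\|\le10(q+1),\qquad w_{i,q}\cdot w_{i,q'}=\mathbf 1_{q=q'}+o(1).\tag{11}$$

***Proof.*** Condition on the data and the hidden layers. For signed measures on $\mathbb S$, write $g(\zeta)=\int g\,d\zeta$ and $\langle\zeta,\zeta'\rangle=\iint\kappa(x\cdot x')\,d\zeta\,d\zeta'$. The coordinates of $g$ are independent centered Gaussian processes. By Lemma 4.2, their covariance is $(\langle\zeta,\zeta'\rangle+O(m^{-c}))/d$ on measures of total variation at most $d^C$.

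We have $(g-\mathcal Ig)(x)=g(\zeta_x)$ for $\zeta_x=\delta_x-\sum_lu_l(x)\delta_{x_l}$. Let $\bar\delta_x=\delta_x-\psi(x)\cdot\psi(y)\,dy$. This is an orthogonal projection of $\delta_x$, and $\langle\bar\delta_x,\bar\delta_{x'}\rangle=\bar\kappa(x\cdot x')$.

*Only the nearest example matters.* Work on the cap of angular radius $\rho\le1/4$ around $x_i$. Let $\mathbf s(x)=(s(x\cdot x_l))_l$ and $v(x)=M^{-1}(\psi(x)-\Psi^\top H^{-1}\mathbf s(x))/n$. By (3),
$$u=H^{-1}(\mathbf s+\Psi v),\qquad\psi-\Psi^\top u=\bar\mu\Lambda^{-1}v.\tag{12}$$
For a unit tangent vector $e$,
$$\sum_{l\ne i}s'(x\cdot x_l)^2(e\cdot x_l)^2\le C\tau^{2k}\|X\|^2+C\chi_i(x).$$
So $\mathbf s(x)-s(x\cdot x_i)e_i$ has Lipschitz constant $O(d^{-c}+\rho)$. Also, $\psi$ is $C\sqrt N$-Lipschitz and $\|\Psi^\top H^{-1}e_i\|\le d^{-c}\sqrt n$. Therefore $\sqrt n\,v$ and $u-s(x\cdot x_i)e_i$ have Lipschitz constant $O(d^{-c}+\rho)$. Both vanish at $x_i$.

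By (12), the low-degree part of $\zeta_x$ is the image of $v(x)$ under a linear map of norm at most $C\sqrt N$. By (4), the Gram matrix of the $\bar\delta_{x_l}$ is bounded. Thus
$$\zeta_x-\big(\bar\delta_x-s(\cos\gamma)\bar\delta_{x_i}\big)$$
vanishes at $x_i$ and is $O(d^{-c}+\rho)$-Lipschitz.

*Local expansion.* Represent $\delta_x$ isometrically by $(\sqrt{c_j}\,x^{\otimes j})_j$, where the $c_j$ are the Taylor coefficients of $\kappa$. Along a great circle, $x^{\otimes j}$ has first derivative of norm $\sqrt j$ and second derivative of norm $O(j)$. The squared first-order remainder is therefore at most
$$C\gamma^2\sum_jc_j\,j\min(1,j\gamma^2)\le C\gamma^2\big(\gamma^2+\kappa'(1)-\kappa'(\cos\gamma)\big)=O(\gamma^3).$$
Define a linear map $U_i$ on $x_i^\perp$ by difference quotients of $\bar\delta_x$, with step $d^{-2}$, along an orthonormal basis. It sends unit vectors to measures of total variation at most $d^C$, and it is within $O(d^{-1/2})$ of the derivative in operator norm. By (2), the remainder
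$$\zeta_x-U_iz-\varsigma\|z\|\bar\delta_{x_i}$$
is $C$-Lipschitz and has norm at most $C\vartheta\rho$, where $\vartheta=\sqrt\rho+o(1)$.

We apply Dudley's bound and Gaussian concentration [14] to $g$ of this remainder. In the finite-width metric, the remainders have covering numbers at most $(C\rho/\omega)^d$ at scales $m^{-c}\le\omega\le\rho$, and at most $(d^C/\omega)^d$ at smaller scales. With probability $1-e^{-d}$, the supremum over the cap is at most $C\rho\vartheta\sqrt{\log(e/\vartheta)}+m^{-c}$. Take a union bound over $i$ and dyadic $\rho\ge d^{-2D}$. This proves (10) with
$$B_iz=a^{-1}P_{i\oplus1}\,g(U_iz),\qquad w_{i\oplus1,0}=\kappa_>(1)^{-1/2}P_{i\oplus1}\,g(\bar\delta_{x_i}).$$
Standard Gaussian norm bounds give $\|B_i\|\le3$ and the stated bound on $\|(g-\mathcal Ig)(x)\|$.

*Products.* Fix a bounded number of consecutive examples, with span $E$, and extend $B_j$ by zero on $x_j$. For $e,e'\perp E$, the derivatives of $\bar\delta_x$ at $x_j$ and $x_{j'}$ in these directions have inner product $\bar\kappa'(x_j\cdot x_{j'})\,e\cdot e'$. They are orthogonal to the $\bar\delta$ of all the chosen examples. For $j\ne j'$, both $\bar\kappa(x_j\cdot x_{j'})$ and $\bar\kappa'(x_j\cdot x_{j'})$ are $o(1)$.

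Let $G_j$ be the compression of $B_j$ to $E^\perp$. The $G_j$ and the $E^\perp$ components of the $w_{j\oplus1,0}$ together form a Gaussian matrix with independent rows of covariance $(I+o(1))/d$. Up to $o(1)$ in operator norm, they can therefore be coupled with independent matrices and vectors having independent $N(0,1/d)$ entries.

Schultz's theorem [15] states that, for independent real Gaussian matrices with this normalization, the norm and normalized trace of every fixed polynomial in the matrices and their transposes converge to those of a free circular system. Such a system is $\mathsf l_j+\mathsf l_j'^{\,*}$, for creation operators with orthogonal ranges on the full Fock space. Since $\mathsf l_j'^{\,*}\mathsf l_{j'}=0$, a product of $q$ of these elements has only $q+1$ nonzero terms, each of norm at most 1. Applied to the vacuum, it gives a unit tensor of order $q$, so products of different lengths are orthonormal for the trace. Together with concentration of Gaussian quadratic forms, this proves (11) for the compressions, with the bound $q+1+o(1)$.

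The $E$ components of the outputs of the $B_j$ are independent of the $E^\perp$ components. Hence every term of a product that starts in $E$, or at some $w_{j,0}$, and later enters $E$ is $o(1)$. All interior factors may thus be replaced by compressions, and the two outer factors cost at most $9$. This proves (11) for the chosen examples.

Finally, the quantities in (11) are Lipschitz on the set where all factors have bounded norm. Gaussian concentration improves the failure probability, at any fixed tolerance, to $e^{-cd}$. This permits a union bound over $i$. ∎

### 4.6 Step 4: The threshold

Write $\nu=\nu_t$ and $\bar\epsilon=\max(\epsilon,\nu)$. For every $p$, we have $(1-\epsilon)x_i+\epsilon x_{i\oplus1}=x_{i\oplus1}$. By Steps 1–3, the component of $f_t(x)/\cos\gamma$ along $x_{i\oplus1}$ is $1+O(\bar\epsilon(\gamma+d^{-2D}))$. In local coordinates, $\mathcal R_t$ therefore agrees with the positively homogeneous *model map*
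$$z\mapsto(1-\epsilon)z+\nu\big(aB_iz+b\|z\|w_{i\oplus1,0}\big)\tag{13}$$
up to an error $\bar\epsilon\,O((\|z\|^{1/4}+o(1))\|z\|+d^{-2D})$.

We examine windows of $J=\lceil S/\bar\epsilon\rceil$ steps, for a large constant $S$. The model map is $(1+C\bar\epsilon)$-Lipschitz. If $\|z_0\|\le r_1$, with $r_1$ small in terms of $S$, the true and model orbits differ during a window by at most
$$C_S\big((r_1^{1/4}+o(1))\|z_0\|+d^{-2D}\big).\tag{14}$$
Constants written $C$ below do not depend on $S$.

*Reduction to a shift.* Let $\mathsf S$ be the right shift on $\ell^2(\mathbb N_0)$, and put $\mathsf W_iy=\sum_qy(q)w_{i,q}$. Let $\Xi_j$ be the product of the first $j$ linear parts in (13). Either $\epsilon=1$ or $i\oplus1=i$. In both cases, the model orbit of $z_0=\zeta+\mathsf W_iy_0$ is
$$z_j=\Xi_j\zeta+\mathsf W_{i\oplus j}y_j,\qquad y_{j+1}=(1-\epsilon)y_j+\nu\big(a\mathsf Sy_j+b\|z_j\|e_0\big).\tag{15}$$
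Take $\|\zeta\|\le1$ and a fixed, finitely supported $y_0$. For $j\le J$, the sum $\sum_q6^q|y_j(q)|$ stays bounded as $d\to\infty$, while $\|w_{i,q}\|\le2\cdot3^q$. Truncating at a large $q_0$ and using (11) gives $\|\mathsf W_{i\oplus j}y_j\|=\|y_j\|+o(1)$. The same holds for bounded combinations of $y_j$ and $y_0$.

Set
$$a'=\frac{a+\sigma}2,\qquad\varrho=1-\epsilon+\sigma\nu,\qquad\varrho'=1-\epsilon+a'\nu .$$
Expand $\Xi_j$ binomially. For $q\le q_0$, use $10(q+1)a^q\le Ca'^q$. For $q>q_0$, use $\binom jq\nu^q\le(S+1)^q/q!$ and $\|B_i\|\le3$. This gives, uniformly in $i$ and $\nu$,
$$\|\Xi_j\|\le C\varrho'^j+o(1),\qquad\Delta_j:=\big|\|z_j\|-\|y_j\|\big|\le C\|\zeta\|\varrho'^j+o(1).\tag{16}$$
Since $\mathsf Sy\perp e_0$ and $a^2+b^2=\sigma^2$,
$$\|y_{j+1}\|\le\varrho\|y_j\|+\nu b\Delta_j.\tag{17}$$

*Proof of Theorem 2.3(a).* Here $\bar\epsilon\asymp\epsilon$ and $\varrho\le1-c\bar\epsilon$. Take $y_0=0$ and $\|\zeta\|=1$. By (16) and (17),
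$$\|z_J\|\le C(1+\nu J)\varrho^{J-1}+o(1)\le\tfrac14$$
for large $S$. By homogeneity and (14), for small $r_1$ each window of the true orbit satisfies $\|z_J\|\le\frac12\|z_0\|+C_Sd^{-2D}$. Intermediate iterates have norm at most $C_S(\|z_0\|+d^{-2D})$. Iterating over windows proves (a).

*Proof of Theorem 2.3(b).* Here $\bar\epsilon\asymp\nu$, $\varrho\ge1+c\nu$ and $\varrho'/\varrho\le1-c\nu$. We construct an expanding cone. The unit vector $y^*(q)=(b/\sigma)(a/\sigma)^q$ satisfies
$$a\mathsf Sy^*+be_0=\sigma y^*,\qquad\mathsf S^\top y^*=(a/\sigma)y^*.$$
Fix a small $\beta>0$. Let $y_0$ be a truncation of $y^*$ with $\|y_0-y^*\|\le\beta/10$, and let $\|\zeta\|\le\beta$. Write $y_j=\varphi_jy^*+y_j^\perp$ with $y_j^\perp\perp y^*$.

From (15), $\varphi_{j+1}\ge\varrho\varphi_j-\nu b\Delta_j$. From (16), $\sum_{j<J}\nu\Delta_j\varrho^{-j}\le C\beta$. Combining these with (17) gives
$$(1-C\beta)\varrho^j\le\varphi_j\le\|y_j\|\le(1+C\beta)\varrho^j .$$
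In particular, $\|y_j\|-\varphi_j\le\|y_j^\perp\|^2/\|y_j\|\le C\sqrt\beta\,\|y_j^\perp\|$. Rewrite (15) as
$$y_{j+1}=\varrho\varphi_jy^*+(1-\epsilon)y_j^\perp+\nu a\mathsf Sy_j^\perp+\nu b(\|z_j\|-\varphi_j)e_0 .$$
If $\beta$ is small enough that $Cb\sqrt\beta\le a'-a$, then $\|y_{j+1}^\perp\|\le\varrho'\|y_j^\perp\|+\nu b\Delta_j$. For large $S$ we obtain $\varphi_J\ge2$ and
$$\|y_J^\perp\|+\|\Xi_J\zeta\|\le C\beta(S+2)\varrho'^{J-1}+o(1)\le\beta\varphi_J/10 .$$
Therefore $\|z_J/\varphi_J-\mathsf W_{i\oplus J}y_0\|\le\beta/2$.

Now use (14) with $r_1$ small. Suppose a true orbit satisfies $\|z_0/\ell-\mathsf W_iy_0\|\le\beta$ for some $\ell\in[d^{-D}/2,r_1]$. After $J$ steps, it satisfies the same inequality at $i\oplus J$ with some $\ell'\ge2\ell$. Starting from $z_0=\frac12d^{-D}\mathsf W_iy_0$, it eventually reaches $\|z\|\ge r_1/2$. This proves (b) with $r=r_1/4$. ∎

## 5 Conclusions and future directions

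*Other sample sizes and data.* The advantage of sequences arises because an autoencoder generalizes: it approaches the identity, and so barely corrects the errors left by its initialization. We proved this for random data with $n\gg d$. The experiment of [2] quoted above uses images with $n<d$, which the theorem does not cover. At integer $\alpha$, the matrices $H$ and $M$ need not be close to the identity, and the threshold remains open.

*Longer training.* As in [1], our time horizon is logarithmic in units of $1/(\eta\lambda)$. Eventually the weights leave the neighborhood of the damped initialization. We do not know whether the memories survive this.

## Appendix A. Proofs of properties at initialization

We use concentration on products of spheres [16]: a function on $\mathbb S^n$ that is 1-Lipschitz in Frobenius norm deviates from its mean by $v$ with probability at most $2e^{-cdv^2}$.

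Suppose $\mathbb P(\mathcal E)\ge1/2$, and that $|\phi(X)-\phi(\tilde X)|\le\ell\|X-\tilde X\|_F$ for pairs in $\mathcal E$ at distance at most $\log d$. Let $\phi_0$ be a median of $\phi$ given $\mathcal E$. Applying concentration to the distances from $\mathcal E\cap\{\phi\le\phi_0\}$ and $\mathcal E\cap\{\phi\ge\phi_0\}$ gives
$$\mathbb P(\mathcal E,\ |\phi-\phi_0|>\ell v)\le4e^{-cdv^2},\qquad\tau\le v\le\log d.\tag{18}$$

***Proof of Lemma 4.1.*** *Item 1.* The first claim is a union bound. For fixed $y$ with $\|y\|=2$, the distance from $Xy$ to $[-\tau/4,\tau/4]^n$ is 2-Lipschitz in $X$ and has median zero. By (18), it is at most $C$ with probability $1-6^{-d}$. It is convex in $y$, and $\mathbb S$ lies in the convex hull of twice a $\frac12$-net of size $5^d$. So the bound holds on all of $\mathbb S$, which gives
$$\sum_{l:\ |y\cdot x_l|>\tau/2}(y\cdot x_l)^2\le C\qquad(y\in\mathbb S).$$
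Every index $l$ counted in $\chi_i(x)$ has $|P_ix\cdot x_l|>\max(\tau,|x\cdot x_l|)/2$. Apply the display to $y=P_ix/\|P_ix\|$.

*Items 2 and 4.* For degrees at most $k$, the matrix Bernstein inequality [14] shows that the empirical covariance of the harmonics is $I+\tilde O(\sqrt{d^k/n})$. Higher degrees follow from item 3. If $p\ge2$, the centered matrices $\psi(x_l)x_{l\oplus1}^\top$ split into at most three classes, each consisting of independent terms. Each term has norm $\sqrt N$, and the total variance is at most $nN/d$. Matrix Bernstein bounds the sum by $\tilde O(\sqrt{nN/d})$.

*Item 3.* We follow the decoupling argument of [12]. The matrix $\Delta=Q_j(XX^\top)-I$ has zero diagonal, so $\mathbb E\|\Delta\|\le4\max_T\mathbb E\|\Delta_{T,T^c}\|$. Given the points in $T^c$, the rows of this block are independent, with a second-moment matrix $\Sigma$ satisfying $\|\Sigma\|\le(1+\|\Delta\|)/N_j$. By [17, Theorem 5.48], such a matrix has expected norm at most
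$$\sqrt{n\|\Sigma\|}+C\big(\log n\cdot\mathbb E\max\|\text{row}\|^2\big)^{1/2}.$$
Hence $\mathbb E\|\Delta\|\le C\sqrt{(1+\mathbb E\|\Delta\|)\,n/d^j}+\tilde O(\sqrt{n/d^j})$. Solve this inequality and apply Markov's inequality. ∎

***Proof of Lemma 4.2.*** The two norm bounds follow from Gaussian tail estimates and item 1. Fix inputs $x,x'$ and output coordinates $o,o'$, and let primes refer to $(x',o')$. Each estimate below fails with probability at most $e^{-m^c}$, which permits a union bound over $\mathcal N$.

*Forward pass.* Given the earlier layers, the pairs of preactivations in a layer are independent Gaussians. Let $\Sigma_\ell$ be the diagonal activation pattern. Bernstein's tail bound and the Hölder continuity of $\kappa_1$ and $\kappa_1'$ give inductively, with errors $O(m^{-c})$,
$$\|h_\ell\|\approx1,\qquad h_\ell\cdot h'_\ell\approx\kappa_\ell(x\cdot x'),\qquad\tfrac2m\operatorname{tr}\Sigma_\ell\Sigma'_\ell\approx\kappa_1'(\kappa_{\ell-1}(x\cdot x')).$$
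Moreover, at most $Cm^{3/4}$ preactivations per layer are smaller than $m^{-1/4}$ in absolute value. Since $h_{L-1}$ is $C$-Lipschitz, item 1 follows.

*Backward pass.* Put $v_L=e_o$, $b_\ell=\Omega_{\ell+1}^\top v_{\ell+1}$ and $v_\ell=\sqrt{2/m}\,\Sigma_\ell b_\ell$. The gradient in layer $\ell$ is $v_\ell h_{\ell-1}^\top$. Let $\Pi$ project onto the span of $h_\ell$ and $h_\ell'$. Given the hidden layers, $b_\ell$ is Gaussian with bounded covariance. Hence $\|b_\ell\|_\infty$ and $\|\Pi b_\ell\|$ are at most $m^{1/16}$, and $\|v_\ell\|\le C$.

Now condition instead on $\Omega_{\ell+1}\Pi$ and all other layers. This fixes $v_{\ell+1}$ and $v'_{\ell+1}$, while $\Omega_{\ell+1}(I-\Pi)$ has the law of $G(I-\Pi)$ for a fresh Gaussian matrix $G$. So $b_\ell$ and $b_\ell'$ are within $Cm^{1/16}$ of $G^\top v_{\ell+1}$ and $G^\top v'_{\ell+1}$. It follows that
$$v_\ell\cdot v_\ell'=\kappa_1'(\kappa_{\ell-1}(x\cdot x'))\,v_{\ell+1}\cdot v'_{\ell+1}+O(m^{-c}).$$
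Summing over layers proves item 2 entrywise at $\Omega(0)$.

*Perturbation.* Moving the weights by $m^{1/10}$ changes each preactivation vector by at most $Cm^{1/10}$ and each $h_\ell$ by at most $Cm^{-2/5}$. At most $Cm^{3/4}$ activations per layer change. The change in $v_\ell$ is then at most $Cm^{-1/2+3/8+1/16}$, plus $C$ times the change in $v_{\ell+1}$. All gradients thus move by $O(m^{-1/16})$. Passing from entries to the operator norm costs a factor $d$, which is absorbed. ∎

## Appendix B. Supplementary lemmas for Lemma 4.5

Consider the symmetries of the data given by orthogonal maps of $\mathbb R^d$ and by relabelings that commute with $i\mapsto i\oplus1$. These relabelings act transitively, because all cycles have the same length.

Call an equivariant map $Z=Z(X)\in\mathbb R^{n\times d}$ *tame* if there is an invariant event of probability $1-o(1)$ on which
$$\|Z\|\le\tilde O(\sqrt{n/d}),\qquad\|Z(X)-Z(\tilde X)\|\le\tilde O(1)\|X-\tilde X\|_F .$$
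The second bound is required only for pairs in the event at distance at most $\log d$. The maps $X$ and $X^+$ are tame, and so are bounded linear combinations of tame maps.

**Lemma B.1.** *If $Z$ is tame, then w.h.p. the following hold.*

1. *$\max_l\|Z_l\|\le\sqrt{d/n}\,\|Z\|+\tilde O(d^{-1/2})$.*
2. *For all $w\in\mathbb S$, $Zw=y'+y''$ with $\|y'\|_\infty\le\tilde O(d^{-1/2})$ and $\|y''\|\le\tilde O(1)$.*
3. *For all $j\le k'$ with $j\ne1$, and all $x\in\mathbb S$,*
$$\Big\|\sum_lQ_j(x\cdot x_l)Z_l\Big\|\le\tilde O\big(\sqrt{n/d^j}\big)+C\sum_{l:\ |x\cdot x_l|>\tau}(x\cdot x_l)^2\|Z_l\| .$$
*This remains true if any one index is omitted from both sums.*

***Proof.*** By transitivity, the row norms have a common median. By (18), they all lie within $\tilde O(\tau)$ of it. The smallest is at most $\|Z\|_F/\sqrt n$, which proves item 1.

Each $w\cdot Z_l$ has a symmetric law. By (18), $Zw$ therefore lies w.h.p. in a fixed centered cube of side $\tilde O(\tau)$. Its distance from that cube has median zero. Applying (18) with $v=\log d$ bounds this distance by $\tilde O(1)$, with failure probability $4e^{-cd\log^2d}$. A net of size $e^{O(d\log d)}$ gives item 2.

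For item 3, let $\hat Q_j$ be $Q_j$ with its argument clipped to $[-\tau,\tau]$, and set $V(x)=\sum_l\hat Q_j(x\cdot x_l)Z_l$. The function $\hat Q_j$ is bounded by $C\tau^j$ and is $C\tau^{j-1}$-Lipschitz. As a function of the data, $w\cdot V(x)$ therefore satisfies the hypothesis of (18) with
$$\ell=\tilde O\big(\sqrt n\,\tau^j+\sqrt{n/d}\,\tau^{j-1}\big)=\tilde O\big(\sqrt{n/d^j}\big).$$
If $w\perp x$, its median is zero by reflection. If $w=x$, its median $\beta$ does not depend on $x$. The same net argument gives $V(x)=\beta x+\tilde O(\sqrt{n/d^j})$ uniformly.

Now average $x\cdot V(x)$ over $\mathbb S$. Without clipping, the average is zero because $j\ne1$. Clipping changes it by less than any power of $1/d$. Hence $|\beta|\le\tilde O(\sqrt{n/d^j})$. Finally, $|Q_j(u)-\hat Q_j(u)|\le Cu^2\mathbf 1_{|u|>\tau}$, and a single clipped term is $\tilde O(\tau^j)$. ∎

**Lemma B.2.** *Let $T_j=Q_j(XX^\top)/\xi_j$ for $j\le k'$. If $Z$ is tame, then so is $T_jZ$.*

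***Proof.*** The norm bound follows from $\|T_j\|\le2$. Take $X$ and $\tilde X$ in the events of Lemmas 4.1 and B.1, with $\Delta=\|X-\tilde X\|_F\le\log d$. Fix $w\in\mathbb S$ and put $y=Z(X)w$. It suffices to bound each of
$$\big[Q_j(XX^\top)-Q_j(\tilde XX^\top)\big]y\qquad\text{and}\qquad\big[Q_j(\tilde XX^\top)-Q_j(\tilde X\tilde X^\top)\big]y$$
by $\tilde O(\xi_j)\Delta$. Both vanish if $j=0$.

The polynomial $x\mapsto\sum_ly_lQ_j(x\cdot x_l)$ is bounded by $\tilde O(\xi_j)$ on $\mathbb S$. This follows from Lemma B.1 if $j\ge2$, and from the bound $\|y\|\|X\|$ if $j=1$. By Bernstein's inequality it is $\tilde O(\xi_j)$-Lipschitz, which handles the first vector.

Pair the second vector with a unit vector $v$. The result is $\sum_ly_l(P(x_l)-P(\tilde x_l))$, where $P(x)=\sum_iv_iQ_j(\tilde x_i\cdot x)$. This is a harmonic of degree $j$ with $N_j\|P\|_{L^2}^2\le2\xi_j$. Hence $P$ and its first two derivatives along great circles are bounded by $C\sqrt{\xi_j}$.

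The partial derivatives of its homogeneous extension are harmonics of degree $j-1$, and $\|\nabla P\|_{L^2}^2=j(2j+d-2)\|P\|_{L^2}^2$. Therefore
$$\sum_l\|\nabla P(x_l)\|^2\le2\xi_{j-1}N_{j-1}\|\nabla P\|_{L^2}^2\le C\xi_{j-1}\xi_j\le Cd\,\xi_j^2 .$$
Splitting $y=y'+y''$ as in Lemma B.1 gives $\sum_ly_l^2\|\nabla P(x_l)\|^2\le\tilde O(\xi_j^2)$. Taylor's formula and Cauchy–Schwarz now bound the pairing by
$$\tilde O(\xi_j)\Delta+C\|y\|_\infty\sqrt{\xi_j}\,\Delta^2=\tilde O(\xi_j)\Delta .\qquad∎$$

***Proof of Lemma 4.5.*** By (1), $H$ is within $Cn^{-4}$ of $\bar\mu^{-1}\big(\sum_{k<j\le k'}\mu_jT_j+R(1)I\big)$. Make this substitution in $M$, $A$ and $Y$, and replace both inverses by truncated Neumann series. By (4), a bounded number of terms gives matrices $A'$ and $Y'$ within $n^{-3}$ of $A$ and $Y$. These errors are negligible in all three claims.

Let $\Pi_j$ select the block of degree $j$. Consider coefficient matrices of the form
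$$\beta A_{\rm id}+\frac1n\sum_{j\le k}\Pi_j\Psi^\top Z^{(j)},\tag{19}$$
where $\beta$ is bounded and deterministic, the $Z^{(j)}$ are tame, and $j$ runs over the degrees present in $\psi$. Multiplying (19) by $\Psi$ gives $\beta X+\sum_jT_jZ^{(j)}$, which is tame by Lemma B.2.

The form (19) is preserved by multiplication by $\bar\mu\Lambda^{-1}/n$, which rescales the blocks by bounded factors. By Lemma B.2, it is also preserved by multiplication by $\Psi^\top\mathsf P\Psi/n$, for any polynomial $\mathsf P$ in the $T_j$ with bounded degree and coefficients. Hence $A'$ has the form (19), and $Y'$ is tame.

The first claim follows from (9) and Lemma B.1(1), applied to $Y'-X^+$. The third follows from Lemma B.1(3), applied to $Y'$. For the second, the block of degree one contributes at most $\sqrt d\,\|A'\|\le Cd^{-c}$. Every other block contributes
$$\frac{N_j}n\Big\|\sum_lQ_j(x\cdot x_l)Z_l^{(j)}\Big\|\le\tilde O\big(\sqrt{d^j/n}\big)\le d^{-c}.\qquad∎$$
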